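# A Short Proof for k-Multicut in Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the k-multicut problem on trees, we must separate at least $k$ out of $l$ given vertex pairs by deleting edges of least total cost. Golovin, Nagarajan and Singh, and independently Levin and Segev, gave a polynomial time $(\frac83+\epsilon)$-approximation for every fixed $\epsilon>0$. We give a short, self-contained proof of this theorem, with the $\epsilon$ removed. It needs no total unimodularity, Lagrangian relaxation, primal-dual analysis or dynamic programming, and it guesses a single edge of the optimal solution.

One further induction gives a $(2+\epsilon)$-approximation on trees for every fixed $\epsilon>0$, which reproves a theorem of Mestre.

## 1 Introduction

Multicut is a basic graph separation problem, and it contains vertex cover even when the graph is a star. Its partial version allows some of the pairs to stay connected.

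An instance of *k-multicut on trees* has a tree $T=(V,E)$ on $n$ vertices, rational edge costs $c_e\ge0$, pairs $(s_i,t_i)$ of distinct vertices for $1\le i\le l$, and a target $1\le k\le l$. A set of edges is *feasible* if deleting it separates at least $k$ pairs. We write $OPT$ for the least cost of a feasible set.

The known approximation algorithms all combine two edge sets. One is cheap but separates too few pairs, and the other is feasible but may be expensive. Much of the effort goes into producing these two sets, which is done by solving a prize-collecting problem and searching for the right Lagrange multiplier. We observe that suitable sets can be read off from the distances in one fractional solution.

### 1.1 Our Results and Techniques.

The main theorem of Golovin, Nagarajan and Singh [4, Theorem 1.1] follows from the next statement.

**THEOREM 1.1.** *There is a deterministic polynomial time algorithm for k-multicut on trees that finds a feasible set of cost at most $\frac83\cdot OPT$.*

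The proof has two ingredients.

1. We cut the tree at evenly spaced LP distances from the root, with a random offset. This rounding has at most $n$ outcomes. On average they separate at least $k$ pairs and cost at most twice the LP value (Section 2).
2. A vertex of a linear program with few constraints has small support. We use this once to keep only two outcomes, and once more to complete one outcome with edges of the other (Section 3).

The first ingredient replaces the auxiliary non-crossing instances of [4], together with their total unimodularity and their dynamic program. The second replaces both the Lagrangian relaxation and the greedy procedure. The constant comes from the inequality $1-\mu+\mu^2\ge\frac34$. We solve the relaxation $n-1$ times, whereas [4] solves it up to $n^{1+1/\epsilon}$ times.

Applying the second ingredient recursively gives a better ratio (Section 4).

**THEOREM 1.2.** *For every integer $t\ge1$, there is a deterministic algorithm for k-multicut on trees that finds a feasible set of cost at most $(2+2^{2-t})\cdot OPT$. Its running time is $n^t$ times a polynomial in the input size.*

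This gives the ratio $2+\epsilon$ for every fixed $\epsilon>0$, so it also implies the bi-criteria result [4, Theorem 1.2]. The ratios in our two theorems were already known from the work of Mestre [9]; our contribution is the proofs. The only outside result we use is that an optimal vertex of a linear program over a polytope can be found in polynomial time.

### 1.2 Related Work.

Garg, Vazirani and Yannakakis [3] gave a 2-approximation for the case $k=l$. The ratio $\frac83+\epsilon$ for general $k$ is due to Golovin *et al.* [4] and to Levin and Segev [8]. Könemann, Parekh and Segev [7] turned the argument into a general reduction for partial covering. It takes a Lagrangian multiplier preserving algorithm for the prize-collecting problem, guesses the most expensive sets, and runs a binary search on the multiplier. Mestre [9] reached $2+\epsilon$ by analyzing Kolen's primal-dual algorithm for totally balanced matrices and a "merger graph" built from its dual solutions. The result of [4] for general graphs uses the tree algorithm as a black box, and we do not revisit it.

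Several of our steps are borrowed.

- Cutting a tree at randomly shifted distances is folklore, including its use for ordinary multicut. See [5] for a use in LP rounding.
- Lemma 3.1 is the standard fact about the LP for multiple-choice knapsack [10].
- The two candidate solutions in Theorem 3.1, and the resulting factor $\frac43$, come from [4, 7, 8].
- Guessing one most expensive set and absorbing its cost is standard in partial covering [2, 6].
- Buying a few edges so that two solutions can be mixed independently in the remaining subtrees appears in [4, Section 4]. Recursions of depth $O(\log\frac1\epsilon)$ for merging two solutions appear in [1, 9]. In Section 4 we balance the subtrees by the cost of the cheaper solution, which lets us meet the target exactly without using duality.

## 2 Multicut in Trees using a Random Shift

For a vector $x$ and an edge set $F$, let $x(F)=\sum_{e\in F}x_e$. We identify paths with their edge sets, and $P_i$ denotes the path from $s_i$ to $t_i$. Root $T$ at any vertex. A path is *vertical* if one of its ends is an ancestor of the other.

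Fix edge lengths $x\ge0$, and let $d(v)$ be the distance from the root to $v$. To an edge $e$ joining a parent $u$ to its child $v$, associate the interval $I_e=[2d(u),2d(v))$, which has length $2x_e$. For $\theta$ uniformly distributed in $[0,1)$, define the *shift*

$$F_\theta=\{e\in E:\ I_e\cap(\theta+\mathbb Z)\neq\emptyset\}.$$

An edge with $x_e=0$ belongs to no shift.

**LEMMA 2.1.** *Every vertical path $Q$, and in particular every single edge, satisfies*
$$\Pr[F_\theta\cap Q\ne\emptyset]=\min\{1,2x(Q)\}.$$
*There are at most $n$ distinct shifts. They can be listed, with their probabilities, in polynomial time.*

*Proof.* The intervals $I_e$ for $e\in Q$ partition an interval of length $2x(Q)$. An interval of length $a$ meets $\theta+\mathbb Z$ with probability $\min\{1,a\}$.

The fractional parts of the numbers $2d(v)$, which include $0$, divide $[0,1)$ into at most $n$ half-open intervals. The set $F_\theta$ is constant on each of them. ∎

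The vertex of $P_i$ closest to the root divides $P_i$ into two vertical paths, one of which may be empty. Let $Q_i$ be the longer one under $x$, with ties broken arbitrarily. We call it the *leg* of pair $i$. Since $2x(Q_i)\ge x(P_i)$, Lemma 2.1 gives

$$\Pr[F_\theta\cap Q_i\neq\emptyset]\ \ge\ \min\{1,x(P_i)\}.\tag{1}$$

If $x(P_i)\ge1$ for all $i$, then every shift is a multicut, and the cheapest one costs at most $2\,c\cdot x$. This recovers the 2-approximation of [3].

## 3 k-Multicut in Trees

We use the same relaxation as [4]:

$$
(LP)\qquad
\begin{array}{ll}
\text{minimize } c\cdot x & \\
\text{subject to} & \\
\quad x(P_i)\ge y_i & 1\le i\le l\\
\quad y_1+\dots+y_l\ge k & \\
\quad x\in[0,1]^E,\ \ y\in[0,1]^l. &
\end{array}
$$

Given a feasible $(x,y)$, form the shifts and legs from $x$. Let $p(F)$ be the number of indices $i$ for which $F$ meets $Q_i$. A set with $p(F)\ge k$ is feasible. By (1) and Lemma 2.1,

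$$\mathbb E[p(F_\theta)]\ge k,\qquad \mathbb E[c(F_\theta)]=L:=\sum_{e}c_e\min\{1,2x_e\}.\tag{2}$$

In Section 3.1 we turn these averages into one feasible set, at the price of a factor $\frac43$ and one extra edge. In Section 3.2 we pay for that edge.

### 3.1 Rounding a Fractional Solution.

**THEOREM 3.1.** *Given a feasible solution $(x,y)$ of $(LP)$, one can find in polynomial time a feasible edge set of cost at most $\frac43L+C_{max}$, where $C_{max}=\max\{c_e:x_e>0\}$.*

We need two short lemmas. A *menu* is a finite list of options, each of which has a cost and a profit.

**LEMMA 3.1.** *Suppose we are given some menus and a probability distribution on each. In polynomial time we can change the distributions, without raising the total expected cost or lowering the total expected profit, so that every menu uses a single option, except that one menu may use two.*

*Proof.* Let there be $m$ menus, and take the probabilities as nonnegative variables. Impose $m$ equations saying that each menu has total probability 1, and one inequality saying that the total expected profit is at least its original value. This polytope contains the given distributions. Choose a vertex of least expected cost. It has at most $m+1$ nonzero coordinates, and every menu accounts for at least one. ∎

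**LEMMA 3.2.** *Given edge sets $A,B$ and $\mu\in[0,1]$, one can find in polynomial time a set $B'\subseteq B$ such that*
$$p(A\cup B')\ge(1-\mu)p(A)+\mu\,p(B),$$
*and such that $B'$, apart from at most one of its edges, costs at most $\mu\,c(B)$.*

*Proof.* Assign each leg that meets $B$ but not $A$ to one edge of $B$ on it, and let $\pi_e$ count the legs assigned to $e$. Then $\pi(B)\ge p(B)-p(A)$. Also $p(A\cup B')\ge p(A)+\pi(B')$ for every $B'\subseteq B$.

Give each $e\in B$ a menu with two options: *take* it, with cost $c_e$ and profit $\pi_e$, or *skip* it, with cost and profit 0. Start by taking each edge with probability $\mu$, and apply Lemma 3.1. Let $B'$ consist of the edges now taken with positive probability. Then $\pi(B')\ge\mu\,\pi(B)$, which gives the bound on $p$. All but at most one edge of $B'$ are taken with probability 1, and these edges cost at most $\mu\,c(B)$ in total. ∎

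*Proof of Theorem 3.1.* Apply Lemma 3.1 to a single menu whose options are the shifts, with cost $c$, profit $p$ and the distribution of $F_\theta$. By (2), we obtain shifts $A,B$, possibly equal, and $\mu\in[0,1]$ with

$$(1-\mu)p(A)+\mu\,p(B)\ge k,\qquad(1-\mu)c(A)+\mu\,c(B)\le L.\tag{3}$$

Name them so that $p(A)\le p(B)$. Then $B$ is feasible, and so is the set $A\cup B'$ from Lemma 3.2. Return the cheaper of the two, and write its cost as $w+C_{max}$. We have $w\le c(A)+\mu\,c(B)$ and $w\le c(B)$. Adding these inequalities with weights $1-\mu$ and $\mu^2$ gives

$$(1-\mu+\mu^2)\,w\ \le\ (1-\mu)c(A)+\mu\,c(B)\ \le\ L.$$

Since $1-\mu+\mu^2\ge\frac34$, we conclude that $w\le\frac43L$. ∎

### 3.2 From Rounding to an Approximation Algorithm.

For an edge $g$, let $LP(g)$ be $(LP)$ with the added constraints that $x_g=1$ and that $x_e=0$ whenever $c_e>c_g$. Figure 1 gives the algorithm.

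> **Input:** An instance of k-multicut on a tree.
>
> 1. For each edge $g$ such that $LP(g)$ is feasible, find an optimal solution of $LP(g)$ and round it by Theorem 3.1.
> 2. Output the cheapest edge set obtained.

Figure 1: The $\frac83$-approximation algorithm.

*Proof of Theorem 1.1.* The algorithm runs in polynomial time and produces only feasible sets. Consider the iteration in which $g$ is a most expensive edge of an optimal solution. That solution gives a feasible point of $LP(g)$, so $c\cdot x\le OPT$. Moreover $C_{max}=c_g$.

The edge $g$ contributes $c_g$ to $L$ but $2c_g$ to $2\,c\cdot x$, so $L\le2\,OPT-c_g$. The rounded set therefore costs at most

$$\tfrac43(2\,OPT-c_g)+c_g\ \le\ \tfrac83\,OPT.\qquad∎$$

## 4 A $(2+\epsilon)$-Approximation Algorithm

The factor $\frac43$ arises because $A\cup B'$ pays for all of $A$, while (3) allows for only a $1-\mu$ fraction of it. We now show that each additional edge we buy halves our bound on this overpayment. It is convenient to regard the edges of $T$ as the nodes of a forest.

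**THEOREM 4.1.** *Consider a rooted forest on a node set $U$, with nonnegative node costs $c$, and a list of paths in this forest. Let $p(S)$ count the listed paths that contain a node of $S$. Given $A,B\subseteq U$, $\mu\in[0,1]$ and an integer $t\ge1$, one can find in polynomial time sets $Z\subseteq F\subseteq U$ with $|Z|\le t$ and*

$$
\begin{aligned}
p(F)&\ge(1-\mu)p(A)+\mu\,p(B),\\
c(F\setminus Z)&\le(1-\mu)c(A)+\mu\,c(B)+2^{1-t}c(A).
\end{aligned}
$$

We first deduce Theorem 1.2.

*Proof of Theorem 1.2.* Trying all sets of fewer than $t$ edges finds an optimal solution if one is that small. Otherwise, by trying all sets of $t$ edges, we may assume that we know a set $G$ of $t$ most expensive edges of an optimal solution. At most $n^t$ sets are tried, and we return the cheapest feasible set found.

Solve $(LP)$ with $x_e=1$ for $e\in G$, and with $x_e=0$ for every $e\notin G$ that costs more than the cheapest edge of $G$. As in Section 3.2, $L\le2\,OPT-c(G)$. Let $U=\{e:x_e>0\}$. Any set of at most $t$ edges of $U$ costs at most $c(G)$.

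Make $U$ a rooted forest by letting the parent of $e$ be the nearest edge of $U$ above $e$, if there is one. Each leg is vertical, so its intersection with $U$ is either empty or a path of this forest. We list these paths.

Take $A,B,\mu$ as in (3), this time named so that $c(A)\le c(B)$. Then $c(A)\le L\le2\,OPT$. Theorem 4.1 gives a set $F$ with $p(F)\ge k$ and

$$c(F)\ \le\ L+2^{1-t}c(A)+c(G)\ \le\ (2+2^{2-t})\,OPT.\qquad∎$$

*Proof of Theorem 4.1.* We use induction on $t$, and we may assume $U\ne\emptyset$. The proof of Lemma 3.2 applies to any list of sets in place of the legs. For $t=1$, let $F=A\cup B'$, and let $Z$ consist of the exceptional element of $B'$, if there is one. Then $c(F\setminus Z)\le c(A)+\mu\,c(B)$, which suffices.

Now let $t\ge2$. Choose a lowest node $z$ whose subtree contains more than half of the cost of $A$. If there is no such node, let $z$ be arbitrary. Deleting $z$ leaves components $U_1,\dots,U_m$. Put $A_j=A\cap U_j$ and $B_j=B\cap U_j$. By the choice of $z$, we have $c(A_j)\le c(A)/2$ for every $j$.

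Let $p_0$ be the number of listed paths through $z$. Every other listed path lies inside one component. Let $p_j$ be the analogue of $p$ for the paths inside $U_j$. For every $S\subseteq U$,

$$p(S)\le p_0+\sum_{j=1}^m p_j(S\cap U_j),\quad\text{with equality if }z\in S.\tag{4}$$

Give component $j$ a menu with the options $A_j$ and $B_j$, valued by $c$ and $p_j$, and with probabilities $1-\mu$ and $\mu$. Apply Lemma 3.1. Whenever menu $j$ now uses a single option, let $F_j$ be that option.

At most one menu $h$ uses both options, say with probabilities $1-\nu$ and $\nu$. For this menu, obtain $Z'\subseteq F_h$ by induction from $(U_h,A_h,B_h,\nu,t-1)$. If there is no such menu, let $Z'=\emptyset$. Set

$$F=\{z\}\cup F_1\cup\dots\cup F_m,\qquad Z=Z'\cup\{z\}.$$

Then $|Z|\le t$. Each $F_j$ has at least the new expected profit of its menu. Hence Lemma 3.1 and (4) give

$$p(F)\ \ge\ p_0+\sum_{j=1}^m\big((1-\mu)p_j(A_j)+\mu\,p_j(B_j)\big)\ \ge\ (1-\mu)p(A)+\mu\,p(B).$$

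Likewise, $c(F\setminus Z)$ exceeds the new total expected cost by at most $2^{2-t}c(A_h)\le2^{1-t}c(A)$, and does not exceed it if there is no menu $h$. That expected cost is at most $(1-\mu)c(A)+\mu\,c(B)$.

Finally, each level makes at most one recursive call, on a smaller forest. The number $\nu$ is determined by the tight profit constraint, so $\nu=(a\mu+b)/a'$ for integers $a,b,a'$ whose absolute values are at most the number of listed paths. All numbers therefore keep polynomial size, and the running time is polynomial. ∎

## 5 Conclusions and Open Problems

The $\frac83$-approximation uses the tree only through the shifts of Section 2. Everything after that holds for any explicitly listed distribution on solutions of a covering problem. The improvement to $2+\epsilon$ uses the tree once more, to find a node whose removal splits the instance evenly.

Mestre [9] obtains the ratio 2 exactly in quasi-polynomial time. We do not know whether this can be done in polynomial time.

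## References

[1] J. Byrka, M. Lewandowski and J. Spoerhase. Approximating node-weighted k-MST on planar graphs. arXiv:1801.00313, 2018.

[2] C. Chekuri, K. Quanrud and Z. Zhang. On approximating partial set cover and generalizations. arXiv:1907.04413, 2019.

[3] N. Garg, V. V. Vazirani and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18:3–20, 1997.

[4] D. Golovin, V. Nagarajan and M. Singh. Approximating the k-multicut problem. *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2006.

[5] A. Gupta, V. Nagarajan and R. Ravi. An improved approximation algorithm for requirement cut. *Operations Research Letters*, 38, 2010.

[6] T. Inamdar and K. Varadarajan. On partial covering for geometric set systems. arXiv:1711.04882, 2017.

[7] J. Könemann, O. Parekh and D. Segev. A unified approach to approximating partial covering problems. *Algorithmica*, 59, 2011. Preliminary version in *Proc. European Symposium on Algorithms*, pages 468–479, 2006.

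[8] A. Levin and D. Segev. Partial multicuts in trees. *Theoretical Computer Science*, 369, 2006.

[9] J. Mestre. Lagrangian relaxation and partial cover. *Proc. Symposium on Theoretical Aspects of Computer Science*, pages 539–550, 2008. Full version: arXiv:0712.3936.

[10] P. Sinha and A. A. Zoltners. The multiple-choice knapsack problem. *Operations Research*, 27, 1979.
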